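\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A complete continuous double auction game in which all equilibria are asymptotically competitive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A double auction game with $n$ traders and many rounds is studied. Each round is a single-item continuous double auction, and orders can be revised between rounds. Values are private, payoffs are quasi-linear and undiscounted, and orders are anonymous. Some traders are absent at random, and some zero-intelligence (ZI) traders place random orders for random periods. The expected numbers of both tend to infinity, however slowly. The number of ZI traders is small compared with $n$, the number of rounds is large compared with $n$, and the price tick vanishes. It is shown that every Bayesian Nash equilibrium is then asymptotically efficient and competitive. Valuations may be arbitrarily correlated, and there may be a fixed number of complementary goods, provided each trader deals in a bounded number of units. For one good with continuous, strictly monotone supply and demand that cross at an interior quantity, transaction prices converge on average to the competitive price. If that price is uncertain, an arbitrarily short opening phase is excluded. The results extend to no-regret learning in repeated sessions. With a bounded expected number of ZI traders, approximate equilibria can remain inefficient. (JEL C72, D41, D44)
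\end{abstract}
KEYWORDS: Continuous double auction; competitive equilibrium; Bayesian Nash equilibrium; zero-intelligence traders; no-regret learning.

\section{Introduction}
Since Smith (1962), experiments have shown that a continuous double auction (CDA) finds the competitive price, although each participant knows only his own valuation. A strategic explanation has been hard to give. Traders can wait, watch each other, revise their orders and retaliate, and every transaction has its own price.

Ruijgrok (2012) analyzed the auction of a single item, in which traders are called at random until a bid and an ask cross. He proposed a succession of such auctions as a model of the \emph{complete} CDA, and named its connection with competitive equilibrium as the main open problem. This paper establishes that connection for a slightly perturbed version of the complete game, with finitely many traders and a fixed, large number of rounds.

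The perturbation makes the population uncertain. A few strategic traders fail to turn up, and a few ZI traders, in the spirit of Gode and Sunder (1993), place random orders. The expected size of both groups must tend to infinity, but $\log\log n$ among $n$ traders is enough. Some perturbation is needed, since otherwise it is an equilibrium for everybody to stay silent.

We assume private values, anonymous orders, no discounting, a vanishing tick and many more rounds than traders. Theorem 1 shows that \emph{every} Bayesian Nash equilibrium (BNE) is then approximately competitive, with an error bound that does not depend on the prior. Strategies need not be symmetric, monotone or stationary, and supply and demand may be unknown. The theorem also covers parallel auctions for several goods that may be complements, if each trader deals in a bounded number of units. Theorem 2 treats the prices of individual transactions in the classical market for one good. Both theorems hold for approximate equilibria, and therefore for no-regret learners. Theorem 3 shows that for approximate equilibria a bounded number of ZI traders does not suffice.

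The proof does not compute equilibria. It shows that a trader who raises his bid in small steps, starting at a random time, pays on average little more than the average best \emph{bid}. In the same way he can sell for nearly the average best \emph{ask}. He can make his orders look like those of ZI traders, so he cannot be punished. Almost every trader can therefore secure nearly the profit of a price-taker at one common price vector. These profits add up to at least the total gains from trade, which leaves no room for inefficiency.

The closest work on the CDA itself is Wilson (1987), who proposes particular strategies and verifies necessary conditions for equilibrium. Easley and Ledyard (1993), Gjerstad and Dickhaut (1998) and Assadi et al.\ (2015) study convergence under behavioural rules. Equilibrium limit theorems are available for sealed-bid markets with a single clearing price (Rustichini et al.\ 1994; Cripps and Swinkels 2006; Reny and Perry 2006) and for matching markets with a continuum of traders (Gale 1986; Satterthwaite and Shneyerov 2007). Peters and Severinov (2006) construct an efficient equilibrium for competing ascending auctions. Feldman et al.\ (2016) and Cole and Tao (2016) treat several goods in large one-shot auctions. We know of no earlier limit theorem for all equilibria of a dynamic CDA with finitely many privately informed traders.

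Several ideas are borrowed. That a patient trader can secure a competitive payoff is central to Gale (1986), and hiding among noise traders goes back to Kyle (1985). Jackson and Swinkels (2005) use a random outside trader to exclude no-trade equilibria. Random absence appears in Swinkels (2001) and Feldman et al.\ (2016). Lemma 3 is a form of the principle that few players are pivotal (Fudenberg et al.\ 1998; Al-Najjar and Smorodinsky 2000). Adding up the payoffs of deviations is the smoothness method of Roughgarden (2015).

Section 2 defines the game and section 3 finds the payoff that a patient trader can secure. Section 4 applies this to equilibria and section 5 treats transaction prices. Section 6 concerns repeated sessions and section 7 a bounded number of ZI traders. Conclusions follow in section 8.

\section{The model}
There are $n$ traders and $J$ goods. Trader $i$ may buy at most $c^+_{ij}$ and sell at most $c^-_{ij}$ units of good $j$, where $\sum_j(c^+_{ij}+c^-_{ij})\le K$. His net trade $x_i$ lies in
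\[
X_i=\prod_j\{-c^-_{ij},\dots,c^+_{ij}\},\qquad |X_i|\le 2^K .
\]
He knows his valuation $v_i:X_i\to\mathbb R$. We assume only that $v_i(0)=0$ and that an extra unit of any good raises $v_i$ by an amount in $[0,1]$. His profit $u_i\in[-K,K]$ is $v_i(x_i)$ minus his net payment. In the classical case $J=K=1$, a buyer of type $M$ has $v_i(1)=M$ and a seller of type $m$ has $v_i(-1)=-m$.

Prices lie on a grid $\{0,\Delta,2\Delta,\dots,1\}$, or in $[0,1]$, in which case we put $\Delta=0$. An \emph{order} is a bid or an ask for one unit of one good, with a limit price. It is \emph{live} until it is executed or withdrawn. Live and executed orders together must respect the bounds $c^\pm_{ij}$, so a classical trader leaves after one transaction.

A session has $R$ rounds. At the start of each round the traders simultaneously withdraw and submit orders. Then Ruijgrok's single-item auction is run for each good. The live orders are called in a uniformly random sequence. (He samples with replacement, but a repeated call has no effect.) The highest bid and the lowest ask called so far in the round are the standing ones, with ties going to the earlier call. The first order that meets or crosses the standing order on the other side trades with it, at the limit of the standing order, and this ends the round for that good. If no two live orders meet or cross, there is no transaction. We write $T$ for the number of transactions in the session.

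The \emph{quotes} $b_{jk}$ and $a_{jk}$ are the highest live bid and the lowest live ask for good $j$ in round $k$, with default values $0$ and $1$. If good $j$ is traded in round $k$, we instead put $b_{jk}=1$ and $a_{jk}=0$. Thus live bids are always at most $b_{jk}$, live asks are always at least $a_{jk}$, and $b_{jk}\le a_{jk}$ unless there is a transaction. For an interval $I$ of rounds, the \emph{average quote} $P(I)$ is the vector with coordinates
\[
P_j(I)=\frac1{|I|}\sum_{k\in I}b_{jk}.
\]

Orders are anonymous. The new orders of a round receive serial numbers in random sequence. The \emph{record} lists all submissions with their terms, withdrawals, calls and transactions by serial number, without owners. After each round a trader sees what happened to his own orders, and some fixed part of the record that includes the quotes. He may see the whole record.

The two perturbations are as follows.
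\begin{enumerate}
\item Each trader is \emph{absent} with probability $\eta$, independently, where $2/n\le\eta\le1/2$. An absent trader submits nothing and earns zero. Absence is not announced.
\item There are $Z$ additional \emph{ZI traders}, where $Z$ is Poisson with mean $\nu$. Each independently draws a good, a side and a price uniformly, as well as a first round $f$ and a last round $\ell$. With probability $1/2$ we have $f=1$, and otherwise $f$ is uniform. Independently, with probability $1/2$ we have $\ell=R$, and otherwise $\ell$ is uniform. If $f\le\ell$, he submits the order in round $f$ and withdraws it after round $\ell$ if it is still live.
\end{enumerate}

A \emph{plan} $\sigma_i$ is a measurable rule that assigns an action to every history that trader $i$ can observe. A \emph{strategy} is a randomized choice of plan. A \emph{scenario} is any joint distribution of the valuations and the plans, independent of the chance moves of the session (absences, ZI traders, serial numbers and calls). The \emph{regret} $r_i\ge0$ is the supremum of the gain in expected profit that trader $i$ can obtain by switching to a strategy that depends only on $v_i$, or zero if he cannot gain. The \emph{average regret} is
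\[
\varepsilon=\frac1n\sum_i r_i .
\]
Suppose that valuations and any further private signals are drawn from a common prior, independently of the chance moves, and that each trader then chooses a plan. Every BNE of this game is a scenario with $\varepsilon=0$.

Finally we define the competitive benchmark. Let $\chi_i=1$ if trader $i$ is present and $\chi_i=0$ otherwise. For $p\in[0,1]^J$ put
\[
V_i(p)=\max_{x\in X_i}\big(v_i(x)-p\cdot x\big),\qquad
\Phi(p)=\sum_i\chi_iV_i(p),\qquad W^*=\min_p\Phi(p).
\]
The price-taking profit $V_i$ has values in $[0,K]$ and is $K$-Lipschitz in the maximum norm. No reallocation among those present yields gains above $W^*$. If a competitive equilibrium exists, its gains equal $W^*$ and its prices minimize $\Phi$.

Let $U=\sum_iu_i$. Goods and money exchanged between strategic traders cancel, and at most $Z$ transactions involve a ZI trader. Hence, for every $p\in[0,1]^J$,
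\begin{equation}\label{account}
\Big|U-\sum_i\big(v_i(x_i)-p\cdot x_i\big)\Big|\le Z,\qquad\text{and so}\qquad U\le W^*+Z .
\end{equation}
All errors will be measured by
\begin{equation}\label{rho}
\rho=\nu^{-1/10}+\frac{\nu}{n}+\sqrt{\frac{\log(\eta n)}{\eta n}}+\frac nR+\Delta .
\end{equation}
We will consider intervals of at least $\alpha R$ rounds, with $0<\alpha\le1$. The letters $c$ and $C$ denote positive constants that depend only on $J$, $K$ and $\alpha$.

\section{Expected payoff of a patient trader}
In this section the valuations and the plans of all traders other than $i$ are fixed. We write $\E^{i}$ for expectation when $i$ is present and uses the strategy under discussion, and $\E^{-i}$ for expectation when he is absent.

A \emph{cell} is a set of ZI descriptions (good, side, price, $f$, $\ell$) with $f\le\ell$. Its \emph{mass} is the expected number of ZI traders with a description in it. A trader \emph{imitates} a cell if he draws a description from the ZI distribution conditioned on that cell and acts on it as a ZI trader would.

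\begin{lem}\label{hide}
Let trader $i$ use a private random variable $\omega$ and a strategy of the following form.
\begin{enumerate}
\item The variable $\omega$ determines times $0\le k_1<\dots<k_N<k_{N+1}=R$.
\item After round $k_r$, for $r\le N$, he either does nothing or imitates a cell of mass at least $\lambda$ on which $k_r<f\le k_{r+1}$. The choice may depend on $\omega$ and on all that he has observed.
\item He submits no other orders.
\end{enumerate}
Then the joint distribution of $\omega$ and the record is within total variation distance
\[
\tfrac12\sqrt{(1+1/\lambda)^N-1}
\]
of the distribution in which $i$ is absent and $\omega$ is independent of the record.
\end{lem}
\noindent{\bf Proof}: See Appendix A.

\medskip
The next lemma is the main step. It assumes nothing about the rationality of the other traders or the stability of the quotes.

\begin{lem}\label{patient}
Let $I=\{k_0+1,\dots,k_0+|I|\}$, with $|I|\ge\alpha R$. Trader $i$ has a strategy, called the patient strategy on $I$, with the following properties.
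\begin{enumerate}
\item It depends only on $v_i$, $I$ and the parameters of the game, and it has no live orders outside $I$.
\item For all plans of the others and every event $A$ determined by the quotes up to round $k_0$,
\[
\E^{i}[u_i\one_A]\ \ge\ \E^{-i}\big[V_i(P(I))\one_A\big]-C\rho .
\]
\end{enumerate}
\end{lem}
\noindent{\bf Proof}: We may assume that $\rho$ is below a small constant, since otherwise doing nothing is good enough. Put
\[
L=\big\lfloor\min(\nu^{1/10},1/\Delta)\big\rfloor,\qquad
h=\Big\lfloor\frac{|I|}{2KL(L^2+1)}\Big\rfloor,\qquad H=2KLh .
\]
Then $1/L\le2\rho$ and $R\ge n\ge\nu\ge L^{10}$, so that $h\ge\alpha R/(8KL^3)\ge L$.

\medskip\noindent\emph{Step 1: buying or selling one unit.}
A buying \emph{sweep} for good $j$, started after round $\tau$, has steps $s=1,\dots,L$. Step $s$ has the \emph{checkpoint} $k(s)=\tau+(2s-1)h$. In this step the trader imitates the cell of bids for good $j$ with
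\[
\frac{s-1}L<\text{price}\le\frac sL,\qquad k(s)-h<f\le k(s)<\ell\le k(s)+h .
\]
He stops as soon as a bid is executed. If the bid of step $s$ is never executed, it is live at the checkpoint, and so $b_{j,k(s)}>(s-1)/L$. The price he pays is therefore at most
\begin{equation}\label{bhat}
\hat b_j(\tau)=\frac1L+\frac1L\sum_{s=1}^L\one\Big\{b_{j,k(s)}>\frac{s-1}L\Big\}.
\end{equation}
If the whole sweep fails, then $\hat b_j(\tau)>1$. A selling sweep is the mirror image under $p\mapsto1-p$. The price received is at least
\[
\hat a_j(\tau)=1-\frac1L-\frac1L\sum_{s=1}^L\one\Big\{a_{j,k(s)}<1-\frac{s-1}L\Big\},
\]
and $\hat a_j(\tau)<0$ if the sweep fails.

To \emph{pursue} a bundle $x\in X_i$ from time $\tau$, the trader lists its at most $K$ units in a fixed order. He starts a sweep for the $r$-th unit after round $\tau+2(r-1)Lh$. Define
\[
g(x,\tau)=v_i(x)-\sum_{\text{units to buy}}\hat b+\sum_{\text{units to sell}}\hat a ,
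\]
where each term is taken for the appropriate good and starting time. This number lies in $[-2K,K]$. It can be computed from the quotes in rounds $\tau+1,\dots,\tau+H$, whether or not the trader acts. A failed purchase lowers his valuation by at most one, and a failed sale does not lower it. Hence, if he pursues $x$ from $\tau$ and does nothing else,
\begin{equation}\label{ug}
u_i\ge g(x,\tau).
\end{equation}

\medskip\noindent\emph{Step 2: averaging over the starting time.}
Fix any record. Let a bar denote the average over $\tau=k_0,\dots,k_0+L^2H-1$. As $\tau$ varies, the checkpoint of a given step for a given unit runs through $L^2H$ distinct rounds of $I$, and
\[
\frac{L^2H}{|I|}\ge\frac{L^2}{L^2+1}\cdot\frac h{h+1}\ge1-\frac2L .
\]
The average of each indicator in (\ref{bhat}) thus exceeds its average over all of $I$ by at most $2/L$. Moreover, $L^{-1}\sum_s\one\{b>(s-1)/L\}\le b+1/L$ for $b\in[0,1]$. So each term $\hat b_j$ has average at most $P_j(I)+4/L$.

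Likewise, each term $\hat a_j$ has average at least $|I|^{-1}\sum_{k\in I}a_{jk}-4/L$. This is at least $P_j(I)-T/|I|-4/L$, because $a_{jk}\ge b_{jk}$ in all but at most $T$ rounds. Consequently
\begin{equation}\label{avg}
\max_{x\in X_i}\overline{g(x,\cdot)}\ \ge\ V_i(P(I))-\frac{4K}L-\frac{KT}{|I|}.
\end{equation}

\medskip\noindent\emph{Step 3: choosing the bundle.}
The trader does not know the best bundle in advance. He uses exponential weights (Freund and Schapire 1997) on the earlier values of $g$. He draws $\phi$ uniformly from $\{0,\dots,H-1\}$ and puts $\tau_q=k_0+\phi+(q-1)H$ for $q=1,\dots,L^2$. Let $w_q$ be the probability distribution on $X_i$ with
\[
w_q(x)\ \propto\ \exp\Big(\frac1L\sum_{q'<q}g(x,\tau_{q'})\Big).
\]
It is known after round $\tau_q$. The patient strategy is to draw $q$ uniformly, wait until $\tau_q$, draw $x$ from $w_q$ and pursue $x$. The variable $\omega$ consists of $\phi$, $q$ and a uniform random number used to draw $x$.

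For a fixed record and fixed $\phi$, Hoeffding's lemma gives
\[
\log\sum_xw_q(x)e^{g(x,\tau_q)/L}\le\frac1L\sum_xw_q(x)g(x,\tau_q)+\frac{9K^2}{8L^2}.
\]
Summed over $q$, the left side telescopes and is at least $L^{-1}\max_x\sum_qg(x,\tau_q)-K\log2$. Therefore
\[
\frac1{L^2}\sum_q\sum_xw_q(x)g(x,\tau_q)\ \ge\ \max_x\frac1{L^2}\sum_qg(x,\tau_q)-\frac{2K^2}L .
\]
Let $G$ be the value of $g$ at the selected bundle and time. It is a function of $\omega$ and the record. Averaging over $\phi$ and using (\ref{avg}), we find for every fixed record that
\begin{equation}\label{fixed}
\E_\omega G\ \ge\ V_i(P(I))-\frac{6K^2}L-\frac{KT}{|I|}.
\end{equation}

\medskip\noindent\emph{Step 4: the reaction of the market.}
The strategy has the form required in Lemma \ref{hide}, with $N=KL$. Since $\Delta\le1/L$, each price range used has probability at least $1/(4L)$. Each cell therefore has mass at least
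\[
\nu\cdot\frac1{2J}\cdot\frac1{4L}\cdot\Big(\frac h{2R}\Big)^2\ \ge\ c\,\nu L^{-7}\ \ge\ cL^3 .
\]
The distance in Lemma \ref{hide} is then at most $C/L$. By (\ref{ug}),
\[
\E^i[u_i\one_A]\ge\E^i[G\one_A]\ge\E^{-i}[\one_A\,\E_\omega G]-C/L .
\]
The lemma follows from (\ref{fixed}) and $\E^{-i}T\le Kn+\nu\le(K+1)n$. \hfill$\Box$

\section{Bayesian Nash equilibria}
Lemma \ref{patient} gives each trader the average quote of the market in which he is absent. His absence could in principle set off a very different course of play. The next lemma shows that, as far as one coarse statistic is concerned, this happens for few traders.

\begin{lem}\label{pivot}
Let $Y$ be a random variable with at most $N$ values. Let $d_i$ be the total variation distance between its distribution and its distribution given that $i$ is absent. Then
\[
\frac1n\sum_id_i\le\sqrt{\frac{\log N}{2\eta n}} .
\]
\end{lem}
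\noindent{\bf Proof}: Write $\mathcal I$ for mutual information. The $\chi_i$ are independent, so $\sum_i\mathcal I(\chi_i;Y)\le\mathcal I(\chi_1,\dots,\chi_n;Y)\le\log N$. Pinsker's inequality gives $\mathcal I(\chi_i;Y)\ge2\eta d_i^2$. Now apply the Cauchy--Schwarz inequality. \hfill$\Box$

\begin{thm}\label{main}
Consider any scenario, with average regret $\varepsilon$. Let $P=P(I)$ for an interval $I$ of at least $\alpha R$ rounds, and let $p^*$ be a measurably chosen minimizer of $\Phi$. Each of the following is at most $n(2\varepsilon+C\rho)$:
\begin{enumerate}
\item the lost gains from trade, $\E[W^*-U]$;
\item the amount by which the average quote fails to minimize $\Phi$, that is, $\E[\Phi(P)-W^*]$;
\item the amount by which the trades fall short of competitive demands,
\[
\E\sum_i\chi_i\big(V_i(p^*)-v_i(x_i)+p^*\cdot x_i\big);
\]
\item the distance from price-taking profits, $\sum_i\big|\E u_i-\E[\chi_iV_i(P)]\big|$.
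\end{enumerate}
In particular, if $J,K,\alpha$ are fixed and $\rho\to0$, all four are at most $o(n)$, uniformly over all priors and all BNE.
\end{thm}
\noindent{\bf Proof}: First condition on the valuations and plans. Round the coordinates of $P$ down to multiples of $1/\lceil\eta n\rceil$. This changes $V_i(P)$ by at most $K/(\eta n)$ and leaves at most $(\eta n+2)^J$ values. By Lemma \ref{pivot}, the numbers $e_i=\E V_i(P)-\E^{-i}V_i(P)$ satisfy $\sum_i|e_i|\le C\rho n$.

By Lemma \ref{patient}, the patient strategy gives trader $i$ an expected profit of at least
\[
(1-\eta)\E^{-i}V_i(P)-C\rho=\E[\chi_iV_i(P)]-e_i-C\rho .
\]
This strategy depends only on $v_i$, so we may remove the conditioning and use the definition of regret. With $y_i=\E[\chi_iV_i(P)]-\E u_i$ we obtain
\begin{equation}\label{sum}
\E[\Phi(P)-U]=\sum_iy_i\le\sum_i\max(y_i,0)\le n(\varepsilon+C\rho).
\end{equation}
Part 1 follows from $W^*\le\Phi(P)$. Part 2 follows from $U\le W^*+Z$ and $\nu\le\rho n$. By (\ref{account}), the sum in part 3 is at most $W^*-U+Z$. Finally, $\sum_iy_i\ge-\nu$, so $\sum_i|y_i|\le2\sum_i\max(y_i,0)+\nu$, which gives part 4. \hfill$\Box$

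\medskip
The proof uses only three features of the matching rule. It ignores ownership, it respects limit prices, and it produces a transaction in every round in which live orders meet or cross. Theorem \ref{main} therefore also holds for a limit order book with price-time priority that processes the new orders of each round by serial number.

The equilibria in question exist under standard conditions.

\begin{lem}\label{exist}
Let $\Delta>0$. Let the prior on the traders' private information be absolutely continuous with respect to the product of its marginals, as it is with finitely many types, independent types or a joint density. Then a BNE in mixed strategies exists.
\end{lem}
\noindent{\bf Proof}: See Appendix B.

\section{Special case: transaction prices for one good}
Theorem \ref{main} still allows transaction prices to be widely scattered around the competitive price. We now exclude this in the classical market, with $J=K=1$, $n/2$ buyers and $n/2$ sellers.

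Let $S,D:[0,1]\to[0,1]$ be continuous, with $S$ strictly increasing and $D$ strictly decreasing. Assume that $S(q^*)=D(q^*)=p^*$ for some $q^*\in(0,1)$. In this section $p^*$ denotes this price. The pair $(S,D)$ may be random and unknown to the traders. Its distribution does not depend on $n$, and it is drawn together with the valuations and plans, independently of the chance moves.

We say that the market \emph{converges to} $(S,D)$ if the empirical distribution functions of the seller and buyer types converge uniformly, in probability, to those of $S(q)$ and $D(q)$, with $q$ uniform on $[0,1]$. This holds, for instance, if the types are drawn independently from these distributions given $(S,D)$.

We need the following property of the single-item auction.

\begin{lem}\label{priority}
Suppose that $N$ orders are live in a round, among them a bid with limit $y$. The probability of a transaction at a price below $y$ that does not involve this bid is at most $N$ times the probability that this bid is executed. The mirror statement holds for asks.
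\end{lem}
\noindent{\bf Proof}: Take a calling sequence that produces such a transaction, at price $t<y$. Our bid was not called, since otherwise the standing bid, and any standing ask, would have been at least $y$. All bids called before the final call are at most $t$, and so is the ask that trades. Move our bid to the front of the sequence. It is then the standing bid when the first ask with limit at most $y$ is called, so it is executed. At most $N$ sequences lead to the same modified sequence. \hfill$\Box$

\begin{thm}\label{prices}
Consider scenarios with $n\to\infty$, $\rho\to0$ and $\varepsilon\to0$, in which the market converges to $(S,D)$. Write $t$ for the price of a transaction.
\begin{enumerate}
\item In probability, $T/n-(1-\eta)q^*/2\to0$. For fixed $\alpha>0$ and any intervals $I_n$ of at least $\alpha R$ rounds, $P(I_n)-p^*\to0$ in probability.
\item For every fixed $\alpha\in(0,1)$,
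\[
\frac1n\,\E\sum_{\text{transactions after round }\alpha R}|t-p^*|\ \longrightarrow\ 0 .
\]
\item If $p^*$ is not random, the same holds for the sum over all transactions.
\end{enumerate}
\end{thm}
\noindent{\bf Proof}: See Appendix C.

\medskip
The extramarginal traders enforce the single price. If many transactions took place well below $p^*$, a buyer with a type just below $p^*$ could leave a low bid in the market. By Lemma \ref{priority} it would be executed with a probability bounded away from zero. He would earn more than his competitive profit of zero, while the other traders can still secure theirs. The gains from trade are too small to pay for both.

\section{Repeated sessions}
In Smith's experiments the session is repeated with the same valuations. Friedman (1993) conjectured that some plausible learning process leads the traders to the competitive outcome. In the present game this holds, in time average, for every process without regret.

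Fix the valuations and repeat the session, with fresh chance moves each time. Before session $s$, each trader chooses a plan $\sigma^s_i$ on the basis of his experience. No prior is needed. Trader $i$ has \emph{no regret} if
\[
\limsup_{N\to\infty}\ \sup_{\sigma_i}\ \frac1N\sum_{s=1}^N\E\big[u_i(\sigma_i,\sigma^s_{-i})-u_i(\sigma^s)\big]\le0 .
\]
For $\Delta>0$ such learning rules exist. By the compactness and continuity shown in Appendix B, finitely many plans approximate the payoffs of all plans uniformly. The bandit algorithm of Auer et al.\ (2002), whose average regret against any finite list tends to zero, can then be restarted on slowly growing lists.

\begin{cor}
Suppose that all strategic traders have no regret.
\begin{enumerate}
\item The upper limit, as $N\to\infty$, of the average of $\E[W^*-U]$ over the first $N$ sessions is at most $C\rho n$.
\item If $\rho\to0$ and the classical market converges to a fixed pair $(S,D)$, then
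\[
\lim_{n\to\infty}\ \limsup_{N\to\infty}\ \frac1{nN}\,\E\sum|t-p^*|=0,
\]
where the sum is over all transactions of the first $N$ sessions.
\end{enumerate}
\end{cor}
\noindent{\bf Proof}: A session chosen uniformly from the first $N$ is a scenario whose average regret tends to zero as $N\to\infty$. Part 1 follows from Theorem \ref{main}. For part 2, choose for each $n$ an $N$ at which the average regret is below $1/n$ and the expression is within $1/n$ of its upper limit. Then apply part 3 of Theorem \ref{prices}. \hfill$\Box$

\medskip
The traders do not need to know $S$, $D$ or $p^*$, and they may all use different learning rules.

\section{A bounded number of ZI traders}
If $\nu=0$, universal silence is an exact BNE. The next result shows that no fixed value of $\nu$ can replace the condition $\nu\to\infty$ in Theorem \ref{main}.

\begin{thm}\label{bounded}
Fix $\nu$. Let $\Delta=0$, let $n/R\to0$, and let the whole record be public. Suppose that there are $n/2$ buyers of type $1$ and $n/2$ sellers of type $0$. There are profiles of plans with $\varepsilon\to0$ for which
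\[
\liminf_{n\to\infty}\ \frac1n\,\E[W^*-U]\ \ge\ \frac14e^{-\nu}.
\]
\end{thm}
\noindent{\bf Proof}: See Appendix D.

\medskip
The example is a war of attrition. The side of the market that shows an order first concedes all the gains, so everybody waits for a ZI trader. With probability $e^{-\nu}$ none exists.

\section{Conclusion}
We have given a strategic foundation for competitive equilibrium in the complete CDA. In a large, anonymous market with private values, a fine tick and ample time, slight uncertainty about the population makes every equilibrium approximately competitive. The same is true of no-regret learning. The ZI traders take part in a vanishing number of transactions per strategic trader. They matter because a strategic trader can search for the price without being noticed.

Some questions remain. The exponent $1/10$ in (\ref{rho}) has not been optimized, and the bound says nothing about the very small markets in which experiments already succeed. Theorem \ref{bounded} concerns approximate equilibria, and we do not know whether a fixed $\nu>0$ suffices for exact ones. When $p^*$ is uncertain, Theorem \ref{prices} does not control prices in the opening phase, which may contain much of the volume. Interdependent values and income effects are not covered.

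\appendix
\section{Proof of Lemma \ref{hide}}
We compare the real session with a shadow session in which trader $i$ is absent. In the shadow session an onlooker draws $\omega$, sees what $i$ would see and runs his strategy. When the strategy calls for imitating a cell, the onlooker marks a uniformly chosen ZI trader in that cell and regards this trader's order as his own. If the cell is empty, he stops. The onlooker has no effect on the market, so $\omega$ is independent of the record.

Condition on $\omega$ and generate the ZI traders in stages. Those with $k_r<f\le k_{r+1}$ are drawn after round $k_r$. They form a Poisson process that is independent of the past. Suppose that a cell of mass $\lambda_r$ is selected at this stage, and let $Z_r$ be the number of descriptions in it. In the real session we include the description of trader $i$ in this count and regard it as the marked one.

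In the shadow session $Z_r$ is Poisson with mean $\lambda_r$. In the real session $Z_r-1$ has this distribution. The ratio of the real to the shadow probability of $Z_r=z$ is therefore $z/\lambda_r$. Given $Z_r\ge1$, in both sessions the descriptions are independent draws from the cell, and the mark is uniform among them. All other transitions are the same in the two sessions, since the auction and the other traders cannot see who owns the marked order.

The real distribution thus has density $\Lambda=\prod_rZ_r/\lambda_r$ with respect to the shadow distribution, the product being over the stages at which a cell is selected. In the shadow session each factor has conditional mean $1$ and conditional second moment $1+1/\lambda_r\le1+1/\lambda$. Hence $\E\Lambda=1$ and $\E\Lambda^2\le(1+1/\lambda)^N$. The total variation distance is at most $\frac12\E|\Lambda-1|\le\frac12\sqrt{\E\Lambda^2-1}$. \hfill$\Box$

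\section{Proof of Lemma \ref{exist}}
We use the following theorem of Balder (1988). Consider a Bayesian game with finitely many players and compact metric action spaces. If the payoffs are bounded, measurable in the types and continuous in the actions, and the prior is absolutely continuous with respect to the product of its marginals, then there is an equilibrium in behavioural strategies.

Take the plans as actions. For $\Delta>0$, a trader has countably many observable histories and finitely many choices at each. His plans therefore form a compact metrizable space in the product topology. Draw all chance moves in advance, using one random permutation for each occasion and each possible number of orders. For given chance moves, play passes through finitely many histories, so the profits are locally constant in the plans. By dominated convergence, the expected profits are continuous in the plans. They are bounded by $K$ and measurable in the valuations. \hfill$\Box$

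\section{Proof of Theorem \ref{prices}}
\emph{Part 1.} Put
\[
\psi(p)=\frac12\int_0^1\big[(D(q)-p)^++(p-S(q))^+\big]\,{\rm d}q .
\]
Its derivative is half the excess supply, so $p^*$ is its unique minimizer. By the convergence of the market and Chebyshev's inequality, $\Phi(p)/n-(1-\eta)\psi(p)\to0$ in probability. These functions are bounded and $1$-Lipschitz, so the convergence holds uniformly in $p$ and in mean. Part 2 of Theorem \ref{main} gives $\E[\psi(P(I_n))-\psi(p^*)]\to0$. As the distribution of $\psi$ is fixed, $P(I_n)-p^*\to0$ in probability.

We also have $\E[\Phi(p^*)-W^*]=o(n)$. By (\ref{account}) and part 1 of Theorem \ref{main},
\[
\E\sum_i\chi_i\big(V_i(p^*)-v_i(x_i)+p^*x_i\big)=o(n).
\]
A trader who departs from his competitive demand contributes the distance from his type to $p^*$. The limiting type distributions have no atoms, so the expected number of such traders is $o(n)$. The number of strategic buyers who trade is thus $(1-\eta)nq^*/2+o(n)$ in probability, and it differs from $T$ by at most $Z$.

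\medskip\noindent\emph{Parts 2 and 3.}
For part 2, let $k_0=\lfloor\alpha R/2\rfloor$. Let $\hat p$ be the average quote over the first $k_0$ rounds, rounded down to a multiple of $1/\lceil\eta n\rceil$. Call the rounds after $\alpha R$ \emph{relevant}. For part 3, let $k_0=0$ and $\hat p=p^*$, and call all rounds relevant. In both cases let $I=\{k_0+1,\dots,R\}$ and $P=P(I)$. By part 1,
\begin{equation}\label{close}
\E|\hat p-p^*|+\E|P-p^*|\to0 .
\end{equation}
Fix $\delta\in(0,1)$. Let $F$ be the event that at least $\delta n$ transactions in relevant rounds have a price below $p^*-3\delta$. We show that $\Pr(F)\to0$.

Consider the following unilateral deviations. A seller uses the patient strategy on $I$; for her, let $A_i$ be the sure event and $B_i$ the empty event. A buyer of type $M_i$ waits until round $k_0$ has ended. On the event $A_i=\{M_i\ge\hat p\}$ he uses the patient strategy on $I$. If $2\delta\le M_i<\hat p$, he imitates the cell of bids with price in $[M_i-2\delta,M_i-\delta]$ and $\ell=R$, where $k_0<f\le\alpha R$ in part 2 and $f=1$ in part 3. Otherwise he does nothing. The mass of this cell tends to infinity, uniformly in $M_i$. Put
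\[
B_i=\{\max(2\delta,p^*-\delta)\le M_i<\hat p\}.
\]

Condition on $(S,D)$, the valuations and the plans. Let $Q$ be the probability when buyer $i$ is present and deviates as described, except that he does nothing on $A_i$. Let $E_i$ be the event that his bid is executed. On $B_i$ this bid has limit at least $p^*-3\delta$, and it is live in every relevant round until it is executed. If $Z\le n$, at most $2n$ orders are live in any round. Apply Lemma \ref{priority} in each relevant round, conditionally on $Z$ and on everything before the calls, and sum over the rounds. This gives
\[
\delta n\,Q\big(B_i\cap F\cap\{Z\le n\}\setminus E_i\big)\le2n\,Q(B_i\cap E_i).
\]
Since $Q(Z>n)\le\nu/n$, it follows that
\[
Q(B_i\cap E_i)\ge\frac\delta3\Big(Q(B_i\cap F)-\frac\nu n\Big).
\]
Execution of the bid earns at least $\delta$. The event $B_i\cap F$ is determined by the record, so Lemma \ref{hide} applies to it with $N=1$. Together with Lemma \ref{patient} on $A_i$, this shows that a deviating trader who is present earns at least
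\[
\E^{-i}\Big[V_i(P)\one_{A_i}+\frac{\delta^2}3\one_{B_i\cap F}\Big]-o(1),
\]
where the error is uniform in $i$ and in the conditioning.

Apply Lemma \ref{pivot} to the triple consisting of $\hat p$, $\one_F$ and the rounded value of $P$. It has at most $2(\eta n+2)^2$ values. After summing over $i$ we may therefore replace $\E^{-i}$ by $\E$, at a cost of $o(n)$. Now remove the conditioning. The deviations depend only on the traders' own valuations, and $\varepsilon\to0$, so
\[
\E U\ge(1-\eta)\sum_i\E\Big[V_i(P)\one_{A_i}+\frac{\delta^2}3\one_{B_i\cap F}\Big]-o(n).
\]
On the other hand, (\ref{account}) gives $\E U\le(1-\eta)\sum_i\E V_i(p^*)+\nu$. Also,
\[
V_i(P)\one_{A_i}\ge V_i(p^*)-|P-p^*|-|\hat p-p^*| .
\]
With (\ref{close}) we conclude that $\E\big[\one_F\,n^{-1}\sum_i\one_{B_i}\big]\to0$.

On $F$ we have $p^*>3\delta$, so there $n^{-1}\sum_i\one_{B_i}$ equals $n^{-1}\#\{\text{buyers}:p^*-\delta\le M_i<\hat p\}$. The difference between the latter and
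\[
\kappa=\tfrac12\big|\{q:p^*-\delta\le D(q)<p^*\}\big|
\]
tends to zero in mean. Hence $\E[\kappa\one_F]\to0$. Since $\kappa>0$ and its distribution is fixed, $\Pr(F)\to0$.

Exchanging the roles of buyers and sellers gives the same result for the corresponding event $F'$ for prices above $p^*+3\delta$. Over the relevant rounds,
\[
\sum|t-p^*|\le3\delta T+2\delta n+T\one_{F\cup F'},\qquad T\le n+Z .
\]
The upper limit of $n^{-1}\E\sum|t-p^*|$ is thus at most $5\delta$, and $\delta$ was arbitrary. \hfill$\Box$

\section{Proof of Theorem \ref{bounded}}
Put $N=\lceil n^{3/4}\rceil$ and $n'=n/2-N$. In round 1 every buyer bids $1$ and every seller asks $0$, for that round only. Then all wait for the first round $k_0\ge1$ that contains a \emph{stray} order, by which we mean any order other than a bid of $1$ or an ask of $0$ in round 1.

If round $k_0$ contains a stray bid, the \emph{high regime} follows. All remaining buyers bid $1$ until they trade. For $r\le n'$, the $r$-th seller asks $1$ in round $k_0+r$ only, if she is still in the market. If round $k_0$ contains no stray bid, the \emph{low regime} follows, which is the mirror image at price $0$.

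If $Z=0$, there is at most one transaction. Here $W^*$ is the smaller of the numbers of buyers and sellers present, so $\E W^*\ge n/4-o(n)$. With (\ref{account}), this gives the stated loss. It remains to bound the regret.

Let $\Omega$ be the event that $Z\le\sqrt n$ and that, on each side, the traders present outnumber those present among the first $n'$ of the other side by at least $N/3$. By Chebyshev's inequality, $\Pr(\Omega)\to1$. Let $\theta$ be the probability that a ZI order appears and that the first round with ZI orders contains no ZI bid. This is the probability of the low regime.

Suppose that one buyer uses an arbitrary strategy. On $\Omega$, for large $n$, at least $N/4$ other bids of $1$ are live in round 1 and in each round of the high regime. His bid can be executed only if it is called before all of them, which has probability at most $4/N$ per round. We consider his possible sources of profit.
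\begin{enumerate}
\item Round 1 contributes at most $4/N$ on $\Omega$.
\item In rounds $2,\dots,k_0$ he can trade only if his first stray bid arrives in the same round as the first ZI order. The round in which he would place this bid, if no ZI order appeared after round 1, is independent of the ZI traders with $f\ge2$. The contribution is at most $\nu/R$.
\item In the high regime he profits only from ZI asks. At most one strategic ask is live in a round, and it is executed only if it is called before all ZI asks. So on $\Omega$, whenever a ZI ask is live, one is executed with probability at least $1/2$. The expected number of such rounds is at most $2\nu$, and the contribution is at most $8\nu/N$.
\item In the low regime he earns at most $1$. As he can only submit bids, he cannot bring about this regime when it would not otherwise occur.
\end{enumerate}
Every strategy thus gives a buyer at most $(1-\eta)\theta+o(1)$.

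Now let everybody follow the plans. The probability that $R-n<k_0\le R$ is at most $\nu n/R$ for large $n$. Otherwise, in the low regime and on $\Omega$, each of the first $n'$ buyers who is present buys at price $0$, unless he traded in round 1 or a ZI bid is live in his round. By the mirror image of point 3, the expected number of exceptions is at most $2\nu+1$. Profits are never negative, so the buyers earn on average at least $(1-\eta)\theta-o(1)$. Their average regret therefore tends to zero.

A seller cannot bring about the high regime when it would not otherwise occur, so the same argument applies to the sellers. \hfill$\Box$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Al-Najjar, N. and Smorodinsky, R. (2000). Pivotal players and the characterization of influence. \emph{J. Econ. Theory} 92.

Assadi, S., Khanna, S., Li, Y. and Vohra, R. (2015). Fast convergence in the double oral auction. arXiv:1510.00086.

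Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.} 32.

Balder, E. (1988). Generalized equilibrium results for games with incomplete information. \emph{Math. Oper. Res.} 13.

Cole, R. and Tao, Y. (2016). Large market games with near optimal efficiency. \emph{Proc. EC}; arXiv:1508.07370.

Cripps, M. and Swinkels, J. (2006). Efficiency of large double auctions. \emph{Econometrica} 74.

Easley, D. and Ledyard, J. (1993). Theories of price formation and exchange in double oral auctions. In Friedman and Rust (eds.), \emph{The Double Auction Market}.

Feldman, M., Immorlica, N., Lucier, B., Roughgarden, T. and Syrgkanis, V. (2016). The price of anarchy in large games. \emph{Proc. STOC}; arXiv:1503.04755.

Freund, Y. and Schapire, R. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.} 55.

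Friedman, D. (1993). The double auction market institution: a survey. In Friedman and Rust (eds.), \emph{The Double Auction Market}.

Fudenberg, D., Levine, D. and Pesendorfer, W. (1998). When are nonanonymous players negligible? \emph{J. Econ. Theory} 79.

Gale, D. (1986). Bargaining and competition, part I: characterization. \emph{Econometrica} 54.

Gjerstad, S. and Dickhaut, J. (1998). Price formation in double auctions. \emph{Games Econ. Behav.} 22.

Gode, D. and Sunder, S. (1993). Allocative efficiency of markets with zero-intelligence traders. \emph{J. Polit. Econ.} 101.

Jackson, M. and Swinkels, J. (2005). Existence of equilibrium in single and double private value auctions. \emph{Econometrica} 73.

Kyle, A. (1985). Continuous auctions and insider trading. \emph{Econometrica} 53.

Peters, M. and Severinov, S. (2006). Internet auctions with many traders. \emph{J. Econ. Theory} 130.

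Reny, P. and Perry, M. (2006). Toward a strategic foundation for rational expectations equilibrium. \emph{Econometrica} 74.

Roughgarden, T. (2015). Intrinsic robustness of the price of anarchy. \emph{J. ACM} 62.

Ruijgrok, M. (2012). A single-item continuous double auction game. arXiv:1210.5541.

Rustichini, A., Satterthwaite, M. and Williams, S. (1994). Convergence to efficiency in a simple market with incomplete information. \emph{Econometrica} 62.

Satterthwaite, M. and Shneyerov, A. (2007). Dynamic matching, two-sided incomplete information, and participation costs. \emph{Econometrica} 75.

Smith, V. (1962). An experimental study of competitive market behavior. \emph{J. Polit. Econ.} 70.

Swinkels, J. (2001). Efficiency of large private value auctions. \emph{Econometrica} 69.

Wilson, R. (1987). On equilibria of bid-ask markets. In Feiwel (ed.), \emph{Arrow and the Ascent of Modern Economic Theory}.
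\par}

\end{document}
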